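# HOW MANY PARETO OPTIMAL PATHS CAN A MONOTONE DYNAMIC NETWORK HAVE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Getachew, Kostreva and Lancaster conjectured that their algorithm for Pareto optimization with bounded time-dependent costs is polynomially comparable to dynamic programming with constant costs. We show that in the worst case no algorithm has this property, even for non-decreasing costs, and we measure the gap. Consider networks with n nodes, no parallel links and two objectives, one of them travel time. Suppose that every link cost is positive, is non-decreasing in time, and varies by a factor of at most ρ, where ρ ≥ 2¹⁶. Then the largest possible number of efficient paths between two nodes is*

$$\Big(\Theta\big(\min\{n,\ \log\log\rho/\log\log\log\rho\}\big)\Big)^n .$$

*For step functions of polynomial encoding length the maximum is (Θ(log n/log log n))ⁿ, against 2^{O(n)} for constant costs. For any fixed number of objectives we prove the upper bound (O(log log ρ))ⁿ.*

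Keywords: Pareto optimization, dynamic network, monotone cost function, number of efficient paths, lower bound.

## 1. INTRODUCTION

The work done by multiple objective dynamic programming depends on how many non-dominated solutions it must keep. Hansen [5] showed that with two constant costs this number can be exponential in the number $n$ of nodes. Müller-Hannemann and Weihe [9] studied features of practical networks that keep it small. Ensor and Lillo [2] proved a sharp bound of $p^{n-1}$ non-dominated vectors when each link contributes a constant cost to just one of $p$ objectives. A network with cycles, however, can have more than $(n-2)!$ paths between two nodes, so there is much room above these exponential figures.

Kostreva and Wiecek [7] gave a forward algorithm for time-dependent costs that are non-decreasing and permit no passing. Getachew, Kostreva and Lancaster [4] asked only that each cost be bounded above and below. Their algorithm solves the problem with every cost set to its infimum, evaluates the resulting paths, and repeats. In Section 6 of [4] they conjectured that, with suitable data structures, its complexity is within a polynomial of that of time-invariant dynamic programming.

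Hardness results such as that of Zeitz [11] do not settle the comparison of worst cases, since time-invariant dynamic programming is already exponential. The same holds for the exponential family of Pareto optimal routes of Kleff *et al.* [6], and for the $n^{\Theta(\log n)}$ complexity of arrival time functions found by Foschini, Hershberger and Suri [3]. For explicitly listed timetables, Mutzel and Oettershagen [10] observed that the number of non-dominated pairs of arrival time and cost is at most linear in the input. We know of no earlier example with non-decreasing costs, no parallel links and a fixed number of objectives in which the number of efficient paths is superexponential.

This paper makes the boundedness assumption of [4] quantitative. Let $\rho$ bound the ratio of the supremum of each cost function to its infimum. For positive non-decreasing costs, with travel time among the objectives, the results are as follows.

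1. With two objectives, every path from origin to destination in a complete network can be efficient (Theorem 1).
2. With a fixed number of objectives there are at most $(O(\log\log\rho))^n$ efficient paths, over all departure times together (Theorem 3).
3. With two objectives and a given departure time, the maximum is the one stated in the abstract (Theorem 5).
4. The conjecture of [4], read as a bound on running time, fails for every algorithm on inputs of polynomial length (Corollary 1).
5. With two objectives, forward dynamic programming meets the lower bound up to a factor $2^{O(n)}$ (Corollary 2). The algorithm of [4] can process $(n-3)!$ paths even when $\rho$ is close to 1 (Remark 1).

Without monotonicity, a bound on $\rho$ does not prevent a factorial number of efficient paths (Remark 2).

## 2. PROBLEM DEVELOPMENT

### Notation, definitions, and terminology

*Networks and costs*

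A network is a directed graph on $n$ nodes without loops or parallel links. Each link $(u,v)$ has a vector $\vec c_{uv}(t)$ of $p$ positive cost functions of the time $t\ge0$. The first component is the travel time. The network is *monotone* if all these functions are non-decreasing. Logarithms are to base 2.

*Walks and paths*

A walk may repeat nodes and a path may not. Either may have no links. As in [4], there is no waiting, and a link is costed at the moment it is entered. The cost of a walk, for a given departure time, is the sum of the vectors paid on its links. In a monotone network, induction on the number of links gives:

**(M)** *If a walk is started earlier, it reaches each of its nodes no later and pays no more on each of its links.*

*Pareto optimality*

A vector $y$ dominates $y'$ if $y\le y'$ and $y\ne y'$. A path is *efficient for time* $\tau$ if no path with the same ends dominates it when both leave at time $\tau$. When no time is mentioned, $\tau=0$.

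*Ratio and magnitudes*

A network has *ratio at most* $\rho$ if $\sup_t c(t)\le\rho\inf_t c(t)$ for each individual cost function $c$. Different links may have unrelated sizes.

The *magnitude* of $x>0$ is $\lfloor\log x\rfloor$. A network has *at most $J$ magnitudes* if the values of each individual cost function have at most $J$ different magnitudes. This holds for step functions with at most $J$ values. It also holds, with $J=\lfloor\log\rho\rfloor+2$, when the ratio is at most $\rho$.

*Windows*

A *window* of a path is a set of consecutive nodes on it. Cut a path, from its start, into windows of $L$ nodes, the last possibly shorter. The resulting sequence of sets is its *$L$-partition*. It does not record the order within a window.

## 3. THE CONSTRUCTION

We first prescribe a cost for each path, and then choose link functions that produce these costs. The justification is in Section 5.

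### The block $H_k$

The nodes are an origin $s$, inner nodes $1,\dots,k$, and a destination $d=k+1$. There is a link $(u,v)$ whenever $u\ne d$, $v\ne s$ and $u\ne v$. A *stem* is a path from $s$ that avoids $d$. Appending $d$ matches the stems with the paths from $s$ to $d$. Their number is

$$N_k=\sum_{j=0}^k k!/j!,\qquad k!\le N_k\le 3\,k!.$$

Give the stems ranks $\operatorname{rk}(\sigma)\in\{0,\dots,N_k-1\}$ in postorder. Thus a stem ranks above its proper extensions, and of two stems that diverge, the one that takes the smaller node at the first difference ranks lower.

Let $b=k+2$. When a stem $\sigma$ is extended by a new node $v$, the *nominal cost* of the added link is

$$b^{\operatorname{rk}(\sigma)}\,(v,\ b-v).$$

The nominal cost of a path from $s$ is the sum of these vectors, and its first component is the *nominal time*.

For $u\ne d$, let $g_u(t)$ be the largest value of $b^{\operatorname{rk}(\sigma)}$ over stems $\sigma$ that end at $u$ and have nominal time at most $t$. Let $g_u(t)=1$ if there is no such stem. The cost functions of $H_k$ are

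$$\vec c_{uv}(t)=g_u(t)\,(v,\ b-v).$$

They are non-decreasing, right-continuous, integer-valued step functions, and they jump only at integers. Each has at most $N_k$ values and ratio less than $b^{N_k}$.

### The chain $G_{n,k}$

Let $0\le k\le n-2$, and write $n-1=R(k+1)+k'$ with $0\le k'\le k$. Take $R$ copies of $H_k$, followed by one copy of $H_{k'-1}$ if $k'>0$. Identify the destination of each block with the origin of the next. This gives $n$ nodes.

Let $M=(k+2)^{N_k}$. In block number $r=0,1,\dots$, replace each function $\vec c(t)$ by $M^r\vec c(t/M^r)$. Joining blocks in series at geometrically growing scales is the device of Hansen's example [5].

## 4. AN EXAMPLE

Take $k=2$, so that $b=4$ and $d=3$. The stems, in increasing rank, are $s$–1–2, $s$–1, $s$–2–1, $s$–2 and $s$. Then $g_s=256$ and

$$g_1(t)=\begin{cases}1,&t<256,\\4,&256\le t<576,\\16,&t\ge576,\end{cases}\qquad g_2(t)=\begin{cases}1,&t<512,\\64,&t\ge512.\end{cases}$$

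| Path | Link costs | Total |
|---|---|---|
| $s$–1–2–3 | (256,768) + (8,8) + (3,1) | (267,777) |
| $s$–1–3 | (256,768) + (12,4) | (268,772) |
| $s$–2–1–3 | (512,512) + (64,192) + (48,16) | (624,720) |
| $s$–2–3 | (512,512) + (192,64) | (704,576) |
| $s$–3 | (768,256) | (768,256) |

All five paths are efficient. The scale of the costs falls along each path, although the cost of each link can only rise with time.

## 5. THEORETICAL RESULTS

We verify the construction first, and then bound how far it can be improved.

### Lower bounds

**THEOREM 1:** *In $H_k$, the costs of the $N_k$ paths from $s$ to $d$ are pairwise incomparable. Their components are integers smaller than $b^{N_k}$.*

*Proof:*

**A.** Ranks strictly decrease as a stem is extended, and both $v$ and $b-v$ lie in $\{1,\dots,b-1\}$. So each link supplies one base-$b$ digit of each component of the nominal cost, and later links supply less significant digits. In particular the components are smaller than $b^{N_k}$.

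Suppose that two paths from $s$ share the stem $\sigma$ and then take nodes $v<v'$. Their digits agree above position $\operatorname{rk}(\sigma)$. At that position the first path has digits $(v,b-v)$ and the second has $(v',b-v')$. Hence the first path has the smaller nominal time and the larger nominal second cost.

**B.** Two stems that end at the same node $u$ must diverge, since neither can extend the other. By part A, their nominal times are ordered in the same way as their ranks. So $g_u$ equals $b^{\operatorname{rk}(\sigma)}$ at the nominal time of any stem $\sigma$ ending at $u$. By induction on the number of links, the true cost of every path from $s$ is its nominal cost. Part A now gives the theorem. □

**THEOREM 2:** *The network $G_{n,k}$ is monotone. Its cost functions have at most $3\,k!$ values each, and its ratio is at most $(k+2)^{3\,k!}$. It has at least $((k+1)/30)^n$ efficient paths from its first node to its last, all with different costs.*

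*Proof:* Scaling preserves monotonicity, the number of values and the ratio.

A path through the chain consists of one path through each block. We claim that it enters block $r$ before time $M^r$, and there pays $M^r$ times the cost given by Theorem 1. Indeed, an entry time below $M^r$ is a delay of less than one unit on the scale of that block. Such a delay changes no cost, because travel times and jump points are integers and the functions are right-continuous. The exit time is then less than $M^r+(M-1)M^r=M^{r+1}$, and the claim follows by induction.

The unscaled block costs are therefore the base-$M$ digits of the total cost. Applying Theorem 1 to the last block in which two paths differ shows that their costs are incomparable.

It remains to count the paths. The block $H_j$ has at least $j!\ge((j+1)/2e)^{j+1}$ of them. If $k'>0$, then $(k'/(k+1))^{k'}\ge e^{-(k+1)}$. So the chain has at least

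$$\Big(\frac{k+1}{2e}\Big)^{n-1}e^{-(k+1)}\ \ge\ \Big(\frac{k+1}{4e^2}\Big)^n$$

paths, and $4e^2<30$. □

### An upper bound for any number of objectives

**LEMMA 1:** *Let $\Pi$ be efficient for time $\tau$ in a monotone network. Then no segment of $\Pi$ is dominated by a walk with the same ends that starts at the same moment as the segment.*

*Proof:* Substitute such a walk for the segment. It arrives no later, so by (M) the rest of $\Pi$ costs no more. The resulting walk dominates $\Pi$. Again by (M), deleting closed subwalks does not raise its cost. This yields a path that dominates $\Pi$, a contradiction. □

The next lemma covers a window by two sets that have short descriptions. One excludes the earlier part of the path, and the other excludes the later part.

**LEMMA 2:** *Consider a monotone network with $p$ objectives and at most $J$ magnitudes. For each nonempty node set $U$ and integer $\ell\ge1$, there is a family of at most $J^p(2|U|)^{40p\ell}$ pairs $(A,B)$ of subsets of $U$ with the following property. If $\Pi$ is efficient for some time, and $W\subseteq U$ is a window of $\Pi$ with $|W|\le\ell^2$, then some pair in the family satisfies:*

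1. *$W\subseteq A\cup B$;*
2. *no node of $A$ precedes $W$ on $\Pi$;*
3. *no node of $B$ follows $W$ on $\Pi$.*

*Proof:* If $|W|\le4\ell$, take $(W,\varnothing)$. There are at most $(2|U|)^{4\ell}$ such pairs. Suppose from now on that $|W|>4\ell$. Write $t_u$ for the time at which $\Pi$ reaches $u$, and $\tau$ for the time at which it reaches the first node of $W$.

**A.** *A threshold.* For each objective $q$, mark the $4\ell$ links of $\Pi$ inside $W$ on which $\Pi$ pays most in that objective. Let $\mu_q$ be the magnitude of the smallest of these payments, and put $\theta_q=2^{\mu_q+1}$. Then $\Pi$ pays at least $2\ell\theta$ inside $W$, and at most $\theta$ on each unmarked link there. Given $U$, the vector $\theta$ has at most $(J|U|^2)^p$ possible values.

Call a walk *light at time $t$* if it has at most $\ell$ links and, when started at time $t$, pays at most $\theta$ on each. By (M) it is then light at all earlier times.

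**B.** *Two nested families.* For $u\in U$ and $S\subseteq U$, define:

- $B(u,t)$, the set of $w\in U$ such that some walk from $u$ to $w$ is light at time $t$;
- $A(u,S,t)$, the set of $w\in U$ such that some walk from $w$ to $u$ is light at time $t$ and, when started then, arrives at a time $t'$ with $B(u,t')\supseteq S$.

By (M), both sets can only shrink as $t$ grows. For $u\in W$ put

$$B_u=B(u,t_u),\qquad A_u=A(u,B_u,\tau).$$

Both contain $u$. A member of a nested family is determined by its size. So, given $U$ and $\theta$, the triple $(u,B_u,A_u)$ has at most $|U|^3$ possible values, whatever the times $t_u$ and $\tau$ are.

**C.** *A dichotomy.* Suppose that $A_u$ contains a node $w$ preceding $W$, and that $B_u$ contains a node $w'$ following $W$. Since $t_w\le\tau$, we have $w\in A(u,B_u,t_w)$. So we can leave $w$ at time $t_w$, reach $u$ by a light walk, and continue at once to $w'$ by another light walk. This costs at most $2\ell\theta$. The segment of $\Pi$ from $w$ to $w'$ costs strictly more in every objective, contrary to Lemma 1.

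Call $u$ *good* if $A_u$ contains no node preceding $W$. We have shown that if $u$ is not good, then $B_u$ contains no node following $W$.

**D.** *The cover.* Delete the marked links, and cut the remaining pieces of $W$ into *runs* of at most $\ell$ consecutive nodes. At most $4p\ell+1+\ell\le6p\ell$ runs are needed. If $w$ precedes $u$ in the same run, the segment between them is light at time $t_w$. Thus $u\in B_w$, and (M) gives $w\in A_u$.

In each run, take the last good node $u$, if there is one, and put $A_u$ into $A$. This covers the run up to $u$. If any of the run remains, its first remaining node $u'$ is not good. Put $B_{u'}$ into $B$, which covers the rest. The pair $(A,B)$ has properties 1–3.

The number of pairs that can arise is at most

$$(J|U|^2)^p(|U|^3+1)^{12p\ell}+(2|U|)^{4\ell}\le J^p(2|U|)^{40p\ell}.\qquad\square$$

**THEOREM 3:** *Consider a monotone network with $n$ nodes, $p$ objectives and at most $J$ magnitudes. Let $L$ be the least power of 4 with $L\ge\log 2J$. The paths that are efficient for at least one time have at most $2^{1000pn}$ different $L$-partitions. Consequently there are at most $(C_p\log 2J)^n$ such paths, where $C_p$ depends only on $p$.*

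*Proof:* Fix the node set $V$ of the path, in at most $2^n$ ways, and let $m=|V|$. Let $W_1,\dots,W_r$ be its $4^j$-partition. A *cover at level $j$* is a sequence $X_1,\dots,X_r$ of subsets of $V$ such that $W_i\subseteq X_i$ and each node lies in at most two of the sets. At the least level with $4^j\ge\max\{m,L\}$, the single set $V$ is a cover. We descend from there to the level with $4^j=L$.

**A.** *One step of the descent.* Suppose that a cover at level $j+1$ is given. For each window $W_i$ at level $j$, let $U_i$ be the set assigned to the larger window that contains it. Then $\sum_i|U_i|\le8m$. Apply Lemma 2 to $W_i\subseteq U_i$ with $\ell=2^j$, obtaining $(A_i,B_i)$.

Put $w$ into $X_i$ if $i$ is the largest index with $w\in A_i$, or the smallest index with $w\in B_i$. Each node lies in at most two of these sets. A node of $W_i$ belongs to $A_i\cup B_i$, to no $A_h$ with $h>i$, and to no $B_h$ with $h<i$. Hence $W_i\subseteq X_i$, and we have a cover at level $j$.

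**B.** *Counting the choices.* In each step $4^j<m$, so $m/4^j\le r\le2m/4^j$. The mean of the numbers $2|U_i|$ is at most $2^{2j+4}$. By the inequality of arithmetic and geometric means, the logarithm of the number of choices of all the pairs in this step is at most

$$2pm\Big(\frac{\log J}{4^j}+\frac{40(2j+4)}{2^j}\Big).$$

The sum over all $j$ with $4^j\ge L$ is at most $2pm(4/3+480)<963pm$.

The final cover and one more bit per node determine the $L$-partition. Including the choice of $V$, there are at most $2^{1000pn}$ partitions. Each belongs to at most $L^n$ paths, and $L<4\log2J$. □

### A sharp bound for two objectives

The last step above allows all orders within a window, and loses a factor $(\log L)^n$ against Theorem 2. For two objectives this factor can be recovered. Part A of the proof compares the possible next links with the rest of the path, as Ensor and Lillo [2] do for constant costs.

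**THEOREM 4:** *There is an absolute constant $C$ with the following property. In a monotone network with $n$ nodes, two objectives and at most $J$ magnitudes, where $J\ge16$, there are at most $(C\log J/\log\log J)^n$ efficient paths between two given nodes.*

*Proof:* Take $L$ as in Theorem 3, so that $L\ge16$. By that theorem it suffices to consider the family $\mathcal P$ of efficient paths with the given ends and one fixed $L$-partition. Let $m\le n$ be their number of nodes. We show that $|\mathcal P|\le(O(L/\log L))^m$ by describing each member so that it can be rebuilt node by node. All implied constants are absolute.

Put $\kappa=\sqrt L$, an integer. Let $\Pi=x_0x_1\dots x_{m-1}$ belong to $\mathcal P$, with arrival times $t_i$.

**A.** *Options.* Step $i$ is the choice of $x_i$ after the prefix $\sigma=x_0\dots x_{i-1}$. Its *options* are the nodes $v$ for which $\sigma v$ begins a member of $\mathcal P$. They all lie in the window of $x_i$. List them by increasing arrival time $a_i(v)$ of $\sigma v$, breaking ties by a fixed rule. The list and the times depend only on $\sigma$.

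Suppose that $v$ is listed before $v'$. A member of $\mathcal P$ beginning with $\sigma v'$ visits $v$ later, and the link $(x_{i-1},v)$ is faster than its segment from $x_{i-1}$ to $v$. By Lemma 1, this link has a larger second cost than the segment, and hence than the link $(x_{i-1},v')$. So second costs strictly decrease along the list.

Now let $v$ be listed after $x_i$. The link $(x_{i-1},v)$ has a smaller second cost than the segment of $\Pi$ from $x_{i-1}$ to $v$. By Lemma 1 it must be slower. Thus $\Pi$ reaches $v$ before time $a_i(v)$.

Call step $i$ *terminal* if $x_i$ is among the last $\kappa$ options. Otherwise let $Z_i$ consist of the $\kappa$ options that immediately follow $x_i$, and let $r_i$ be the largest position on $\Pi$ of a node of $Z_i$. The interval of positions $I_i=[i,r_i]$ lies within one window. If $z$ is the last listed member of $Z_i$, the preceding paragraph gives

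$$t_c\le t_{r_i}<a_i(x_{r_i})\le a_i(z)\qquad\text{for all }c\in I_i.\tag{1}$$

**B.** *Records.* Fix a window $W$ of the partition. For each cost function on a link with both ends in $W$, number its magnitudes in increasing order, starting from 1. The *epoch* $E(t)$ is the sum of these numbers at time $t$. It is non-decreasing and has at most $2JL^2\le2^LL^2$ values. While it is constant, so is each of these magnitudes.

For a position $c$ in $W$, let $a$ be the first position in $W$ with $E(t_a)=E(t_c)$. The *record at $c$* consists of $E(t_c)$ and the segment $x_a\dots x_c$. We claim that there are at most $2^{\gamma L}$ possible records at $c$, for an absolute constant $\gamma\ge1$.

Given the epoch, form a network on $W$ by replacing each cost function $f$ with

$$\min\{2^{\mu+1},\ \max\{2^\mu,f\}\},$$

where $\mu$ is its magnitude during that epoch. This network is monotone, has at most two magnitudes, and agrees with the original throughout the epoch. In it, $x_a\dots x_c$ is efficient for time $t_a$. For a dominating path would use only times in $[t_a,t_c]$, and so would contradict Lemma 1 in the original network. By Theorem 3 there are $2^{O(L)}$ possible segments, which proves the claim.

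Next, if $c\in I_i$, then the prefix $x_0\dots x_{i-1}$ and the record at $c$ leave at most $\kappa$ candidates for $x_i$.

*Case 1:* $i\ge a$. Then $x_i$ appears in the record.

*Case 2:* $i<a$. The options $v$ with $E(a_i(v))<E(t_c)$ form an initial part of the list. This part contains $x_i$, and by (1) it omits the last member of $Z_i$. So $x_i$ is one of its last $\kappa$ members.

**C.** *Cuts.* Put $Q=4\gamma L/\log L$. Starting with no cuts, repeat the following for as long as possible: choose a position that lies in at least $Q$ intervals $I_i$ containing no cut, and declare it a *cut*.

Call a non-terminal step *served* if its interval contains a cut at the end, and *open* otherwise. If $m_1$ steps are served, there are at most $m_1/Q$ cuts. Given their positions, their records have at most

$$2^{\gamma Lm_1/Q}=L^{m_1/4}$$

possible values. A served step $i$ can use the first cut at or after $i$. So all the served steps, together with the records, account for a factor of at most $L^{m_1/4}\kappa^{m_1}=L^{3m_1/4}$.

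Each position lies in fewer than $Q$ intervals of open steps. Hence

$$\sum_{i\text{ open}}|I_i|\le Qm.\tag{2}$$

**D.** *A sample.* Put each node of $\Pi$ into a set $S$ independently with probability $\varepsilon=L^{-1/4}$. An open step $i$ is *missed* if $Z_i\cap S=\varnothing$, and *hit* otherwise. For a hit step, let $z_i$ be the first listed member of $Z_i$ that lies in $S$. Let $\alpha_i$ be its rank in $Z_i$. Let $\beta_i$ be its rank, in path order, among the nodes of $S$ at positions $\ge i$.

A step is missed with probability $(1-\varepsilon)^\kappa\le e^{-1/\varepsilon}\le\varepsilon$. Conditional on the identity of $z_i$, every other node lies in $S$ with probability at most $\varepsilon$, so the conditional mean of $\beta_i$ is at most $1+\varepsilon|I_i|$. Using (2) and $\varepsilon Q\ge1$, the four quantities

$$|S|,\qquad \#\{\text{missed steps}\},\qquad \sum_{i\text{ hit}}\alpha_i,\qquad \sum_{i\text{ hit}}\beta_i$$

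have means at most $\varepsilon m$, $\varepsilon m$, $m/\varepsilon$ and $2\varepsilon Qm$. By Markov's inequality, we can fix $S$ so that each is at most five times its bound.

Given the prefix and the path order of $S$, the number $\beta_i$ identifies $z_i$. Then $x_i$ is the option listed $\alpha_i$ places before $z_i$.

**E.** *The description.* The following data allow $\Pi$ to be rebuilt from left to right.

- The cuts, the set $S$, and the type of each step (terminal, served, missed or hit). There are $2^{O(m)}$ possibilities.
- The position of each sampled node in its window, and the option taken at each missed step. There are at most $L^{10\varepsilon m}=2^{O(m)}$ possibilities.
- One of $\kappa$ choices for each terminal step.
- The data of part C, a factor of at most $L^{3/4}$ for each served step.
- The sequences $(\alpha_i)$ and $(\beta_i)$ for the $m_2$ hit steps.

The number of sequences of $m_2$ positive integers with sum at most $T$ is at most $T^{m_2}/m_2!\le e^m(T/m)^{m_2}$. So the last item has at most $e^{2m}(50Q)^{m_2}$ possibilities.

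Each of $\kappa$, $L^{3/4}$ and $50Q$ is $O(L/\log L)$. Thus $|\mathcal P|\le(O(L/\log L))^m$. Since $\log J\le L\le5\log J$, the theorem follows. □

The two sides now meet, and give the main result.

**THEOREM 5:** *For $n\ge2$ and $\rho\ge2^{16}$, let $F(n,\rho)$ be the largest number of efficient paths between two nodes of a monotone network with $n$ nodes, two objectives and ratio at most $\rho$. Put $\lambda=\log\log\rho/\log\log\log\rho$. There are absolute constants $c,C>0$ such that*

$$(c\min\{n,\lambda\})^n\le F(n,\rho)\le(C\min\{n,\lambda\})^n.$$

*The same bounds hold for the largest number of non-dominated cost vectors.*

*Proof:*

**A.** There are at most $n^n$ paths between two nodes. Theorem 4, with $J=\lfloor\log\rho\rfloor+2$, gives the rest of the upper bound.

**B.** Let $x=\log\log\rho$ and $k=\min\{n-2,\lfloor\lambda/2\rfloor\}$. Then $k!\le x^k\le2^{x/2}$. Once $x$ exceeds an absolute constant, we also have $3\log(k+2)\le2^{x/2}$, and so $G_{n,k}$ has ratio at most $\rho$. Since $k+1\ge\min\{n,\lambda\}/2$, Theorem 2 gives the lower bound, with distinct cost vectors. For bounded $x$, one efficient path suffices if $c$ is small enough. □

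### Consequences for dynamic programming

The conjecture in [4] is stated informally. We allow it a polynomial in both the input length and the *worst-case* cost of time-invariant dynamic programming on $n$ nodes. A comparison with any particular time-invariant network on $n$ nodes, such as the network of infima, is a stronger claim.

**COROLLARY 1:** *No algorithm that lists the non-dominated cost vectors satisfies such a polynomial bound. This holds even for monotone networks with two objectives whose costs are explicitly listed integer step functions.*

*Proof:* With constant costs, the backward recursion of [1, 4] stores, for each node and each $h<n$, the vectors that are non-dominated among paths of at most $h$ links. Add the number of links as a further objective. For each stored vector, a path that attains it with fewest links is efficient in the enlarged problem. By Theorem 3 with $J=1$, each stored set has at most $C_{p+1}^{\,n}$ members. So for fixed $p$ the recursion uses $2^{O(n)}$ additions and comparisons.

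Now take $G_{n,k}$ with $k=\lfloor\log n/(2\log\log n)\rfloor$ and $n$ large. Then $k!\le\sqrt n$. Each cost function has at most $3\sqrt n$ values, and all values and jump points have $O(n^2)$ bits. The input length is therefore polynomial in $n$. By Theorem 2, the output has $(\Omega(\log n/\log\log n))^n$ vectors, which exceeds every polynomial in $2^{O(n)}$. □

By Theorem 4, no family of monotone two-objective networks with polynomially many steps can improve on this example by more than a factor $2^{O(n)}$. Moreover, the forward method of [7], with the lexicographic selection rule of Martins [8], meets the bound of Theorem 5.

**COROLLARY 2:** *Under the assumptions of Theorem 5, the efficient paths between all pairs of nodes can be listed with $(O(\min\{n,\lambda\}))^n$ cost evaluations, additions and comparisons.*

*Proof:* For each origin, keep a heap of walks ordered lexicographically by cost, starting with the walk that has no links. Repeatedly remove the least walk. Discard it if it is dominated by the last walk kept at its end node. Otherwise keep it and insert its one-link extensions.

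By Lemma 1, prefixes of efficient paths are efficient. By induction, every efficient path is therefore kept before any lexicographically larger walk is removed. With two objectives, the last walk kept at a node has the least second cost so far, so the test discards exactly the dominated walks. Each origin gives at most $n^2F(n,\rho)$ insertions, and each heap operation uses $O(n\log n)$ comparisons. □

The two remarks below use the same graph. It is complete on $n-1$ nodes, among them $s$ and $z$, and has one further link $(z,d)$. Let $H$ be large.

*Remark 1:* The algorithm of [4] does not meet the bound of Corollary 2. Let $(z,d)$ cost $(H,H)$ for $t<1$ and $(H+n,H+n)$ afterwards. Let all other links cost $(1,1)$. This network is monotone, has ratio $1+n/H$, and has one efficient path from each node to $d$.

The infimum used in [4] for $(z,d)$ is $(H,H)$, since $z$ is itself a start node. So the infimum cost of every path from $s$ dominates the true cost of every path from $s$. The algorithm costs a path by its infima until it enters the forbidden set, and it stops only when all currently non-dominated paths are correctly costed. It must therefore put every path from $s$ into the forbidden set, and there are at least $(n-3)!$ of them.

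*Remark 2:* A single downward jump destroys the upper bounds. Let the $j$th link other than $(z,d)$ cost $(1+2^{-j-1},\,1-2^{-j-1})$, for $j\ge1$. Let $(z,d)$ cost $(1,H+n)$ for $t<n-2$ and $(1,H)$ afterwards.

A path from $s$ to $z$ with $h$ links costs $(h+\delta,h-\delta)$, where $0<\delta<1/2$ and $\delta$ determines the path. The $(n-3)!$ paths from $s$ to $d$ through all nodes are thus pairwise incomparable. Every other path reaches $z$ before time $n-2$ and has a larger second cost than any of them. So all $(n-3)!$ are efficient, although the ratio is only $1+n/H$.

## 6. FUTURE RESEARCH

For three or more objectives the bounds do not quite meet. Repeating an objective carries over the lower bound, so for large $n$ the growth per node lies between constant multiples of $\log J/\log\log J$ and $\log J$. The proof of Theorem 4 uses the fact that, with two objectives, a slower option is always a cheaper one. We do not know whether a third objective raises the order of growth.

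The constants obtained here are large, and the networks that attain the bounds have costs on many different scales. It would be of interest to find conditions on the shape of the cost functions, such as concavity, under which the number of efficient paths is $2^{O(n)}$ whatever the ratio.
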